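\documentclass[10pt,reqno]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\Large\bf Which Group Is the Fittest?\\ Uniqueness of Concordance Effects\\ in Factorial Survival Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A treatment may beat one and the same control in two strata and lose once the strata are pooled. The logrank test can behave in this way. We determine the structure of the continuous and strictly monotone effect measures that cannot. Each of them gives the same verdicts as a one-sample summary or as the expected score in a contest between two independent subjects. The key step holds for arbitrary outcomes: a single cycle of verdicts forces bilinearity everywhere, so that Fishburn's symmetry axiom becomes redundant. If the verdicts must not depend on the time scale, only the concordance probability remains, up to a bonus for surviving the study. For factorial designs, consistency under pooling then singles out the unweighted concordance effects. Finally, we prove that no continuous, scale-free interaction measure that detects every benefit is coherent across subdesigns, even if the survival curves do not cross.
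\end{abstract}

\section{Motivation and Introduction}

Survival curves in clinical trials often cross. The statement that one treatment is better than another then has no meaning until an effect parameter has been chosen. In a factorial trial, this choice also determines what counts as a main effect or an interaction. Rank-based parameters are popular because they do not depend on the scale on which time is measured.

They are also known for their paradoxes. Wilcoxon and weighted logrank comparisons can be cyclic \citep{brown02,gillen07,thangavelu07}. Conclusions of rank tests can be reversed by aggregating data \citep{haunsperger91} or by changing the sample sizes \citep{brunner21}. For such reasons, \citet{brunner17} compare every group with the unweighted mean of all group distributions. \citet{dobler18} carried this idea over to right-censored data. They extended the concordance probability of \citet{efron67} to factorial survival designs and developed wild bootstrap inference for the resulting {\it concordance effects}. Recent work treats regression models and multivariate outcomes \citep{dobler26a,dobler26b}. The case for these effects, however, rests on counterexamples to particular competitors. It leaves open whether a different parameter would serve equally well, and whether some parameter avoids the paradoxes altogether.

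The closest general results concern two special classes of comparisons. The first consists of the {\it transitive} ones. Under mild conditions these compare a one-sample summary \citep{lumley16}. Summaries that respect mixtures were described by \citet{dekel86}, and invariance under changes of scale leads to quantiles \citep{chambers09}. The second class consists of comparisons by a {\it skew-symmetric bilinear form}. \citet{fishburn82} characterized it by continuity, a convexity axiom and a symmetry axiom. The last of these is an exact identity between the mixing weights at which certain comparisons are tied, and it has no evident clinical meaning. Within Fishburn's class, \citet{blavatskyy06} and \citet{brandl20} singled out the preference for the most probable winner, which is the Mann-Whitney comparison. These results assume transitivity or symmetry, so they say nothing about competitors outside the two classes.

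We assume neither. Our main requirement is the absence of a very simple form of Simpson's paradox, and we obtain the following results.
\begin{itemize}
\item The two classes are exhaustive. This follows from a theorem for arbitrary outcome spaces: as soon as there is one cycle, Fishburn's continuity and convexity axioms imply his representation. We are not aware of an earlier statement of this fact. A dichotomy of a similar flavour, for transitive preferences and under a different axiom, is due to \citet{chew91}.
\item The only scale-free comparison is the one by the concordance probability, apart from an optional bonus for surviving the study. Its only extension to factorial designs that is consistent under pooling is the one of \citet{dobler18}, with the same bonus.
\item The dependence of interactions on the remaining groups of the design cannot be removed by any other scale-free choice.
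\end{itemize}

Section~\ref{sec:setup} introduces the requirements. Two-sample effects are classified in Section~\ref{sec:two} and factorial effects in Section~\ref{sec:fact}. Section~\ref{sec:int} contains the impossibility theorem for interactions. A numerical example and a discussion follow in Sections~\ref{sec:ex} and~\ref{sec:dis}. The proofs are collected in the Appendix.

\section{The set-up}\label{sec:setup}

Fix a study horizon $\tau\in(0,\infty)$. Under independent right-censoring with follow-up until $\tau$, the data of a group identify the distribution $P$ of $\min(T,\tau)$, where $T>0$ is the survival time. An effect that depends neither on the censoring nor on the sample sizes is a function of these distributions.

Let $\cS$ be the convex set of distributions on $(0,\tau]$ that give positive mass to $\tau$ and to every open subinterval. Further atoms, and hence ties, are allowed. We write $F_P$ and $S_P=1-F_P$ for the distribution and survival functions, $\pi_P=P(\{\tau\})$ for the probability of reaching the horizon, and $\delta_t$ for the point mass at $t$. Distances are measured by $\sup_t|S_P(t)-S_Q(t)|$. We say that $P$ {\it dominates} $Q$ if $S_P\ge S_Q$ and $P\ne Q$. For independent $X\sim P$ and $Y\sim Q$, the concordance probability is
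$$
w(P,Q)=\Pr(X>Y)+\tfrac12\Pr(X=Y)=\int F_Q^\pm\dd P,
$$
where $F^\pm(t)=\{F(t)+F(t-)\}/2$. The concordance effects of $d$ groups are
$$
p_i=w(P_i,\bar P),\qquad \bar P=\frac1d\sum_{j=1}^dP_j .
$$

We use an effect measure only through its verdicts. Thus a {\it comparison} is a relation $P\succ Q$ (`$P$ is fitter than $Q$') such that $P\succ Q$ and $Q\succ P$ never hold together. We write $P\sim Q$ if neither holds, and $P\succeq Q$ if $P\succ Q$ or $P\sim Q$. The verdict is coded as $s(P,Q)=1,0,-1$ for $P\succ Q$, $P\sim Q$, $Q\succ P$, so that $s(P,Q)=-s(Q,P)$. A {\it cycle} is a finite sequence $P_1\succ P_2\succ\dots\succ P_m\succ P_1$. A {\it time change} is an increasing homeomorphism $\gamma$ of $(0,\tau]$, and $\gamma P$ denotes the image of $P$ under $\gamma$.

We consider four requirements for a comparison on $\cS$.
\begin{itemize}
\item[(C)] {\it Continuity.} The set $\{(P,Q):P\succ Q\}$ is open in $\cS^2$.
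\item[(M)] {\it Monotonicity.} If $P\succeq Q$ and $P'$ dominates $P$, then $P'\succ Q$.
\item[(R)] {\it No reversal.} It never happens that $s(P_1,Q)=s(P_2,Q)=-s(\frac12P_1+\frac12P_2,Q)\ne0$.
\item[(O)] {\it Ordinality.} We have $s(\gamma P,\gamma Q)=s(P,Q)$ for every time change $\gamma$.
\end{itemize}
By (C), a strict verdict is eventually recovered from Kaplan-Meier estimators. Condition (M) says that every improvement of survival counts, and (O) is the defining property of rank methods. A violation of (R) is a randomized trial with two equally large strata and {\it the same control curve in both}, in which one arm wins in each stratum and loses overall.

None of the four conditions mentions scores, integrals or a convention for ties. We first record two consequences.

\begin{lemma}\label{lem:B}
Conditions (C), (M) and (R) imply:
\begin{itemize}
\item[(B)] If $s(P_1,Q)\,s(P_2,Q)\ge0$ and $0<\lambda<1$, then
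$s(\lambda P_1+(1-\lambda)P_2,Q)=\sgn\{s(P_1,Q)+s(P_2,Q)\}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:cycle}
Every comparison satisfying (C), (M) and (O) has a cycle.
\end{lemma}

Property (B) is the convexity axiom of \citet{fishburn82}. Lemma~\ref{lem:cycle} is in the spirit of \citet{chambers09} and \citet{lumley16}. It also shows why (R) keeps the control curve fixed. A cycle of length $m$ yields $m$ strata, with arms $(P_1,P_2),\dots,(P_m,P_1)$, in each of which the first arm wins although the pooled arms coincide. No comparison with (C), (M) and (O) escapes this more general paradox.

\section{Choice of the Two-Sample Effect}\label{sec:two}

Our first main result shows that one cycle determines the form of the whole comparison. It is not restricted to survival times.

\begin{thm}\label{thm:bilinear}
Let $\cP$ be a convex set of probability measures on an arbitrary measurable space. Consider a comparison on $\cP$ that satisfies (B) and
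\begin{itemize}
\item[(C$_0$)] for all $P_1,P_2,Q\in\cP$, both sets $\{\lambda:s(\lambda P_1+(1-\lambda)P_2,Q)=\pm1\}$ are open in $[0,1]$.
\end{itemize}
If the comparison has a cycle, then there is a skew-symmetric bilinear form $\phi$ on the linear span of $\cP$ such that
$$
s(P,Q)=\sgn\phi(P,Q)\qquad\text{for all }P,Q\in\cP .
$$
The form $\phi$ is unique up to a positive factor.
\end{thm}

Geometrically, the ties assign to each $Q$ a hyperplane through $Q$, with a symmetric incidence relation. Bijective correspondences of this kind on a whole projective space are classically induced by forms \citep{birkhoff36}. Here only a convex piece of the space is available and the correspondence need not be injective. Indeed, the conclusion fails without a cycle, as the transitive preferences of \citet{dekel86} show.

If the span contains the point masses, put $k(x,y)=\phi(\delta_x,\delta_y)$. For finitely supported $P$ and $Q$ we then have $\phi(P,Q)=E\,k(X,Y)$ with independent $X\sim P$ and $Y\sim Q$. This is a generalized pairwise comparison of the kind proposed by \citet{buyse10} for composite endpoints. For survival times we obtain the following dichotomy.

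\begin{cor}\label{cor:dichotomy}
Every comparison on $\cS$ with (C), (M) and (R) has at least one of the following forms.
\begin{itemize}
\item[a)] $s(P,Q)=\sgn\{m(P)-m(Q)\}$ for a summary $m:\cS\to\R$.
\item[b)] $s(P,Q)=\sgn\phi(P,Q)$, where $\phi$ is the separately continuous extension of $E\,k(X,Y)$ from finitely supported to all distributions, for a kernel with $k(x,y)=-k(y,x)$.
\end{itemize}
\end{cor}

Under (O), Lemma~\ref{lem:cycle} excludes the first form, and the kernel in the second can be identified.

\begin{thm}\label{thm:w}
A comparison on $\cS$ satisfies (C), (M), (R) and (O) if and only if there is a constant $\beta\ge0$ such that
\begin{equation}\label{eq:beta}
s(P,Q)=\sgn\phi_\beta(P,Q),\qquad \phi_\beta(P,Q)=w(P,Q)-\tfrac12+\beta(\pi_P-\pi_Q).
\end{equation}
The constant $\beta$ is unique.
\end{thm}

Hence every other continuous, monotone and ordinal comparison admits a strict reversal.

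\begin{rem}\label{rem:beta}
Suppose in addition that the verdict is unchanged if follow-up is prolonged by a period in which both groups have the same hazard. In formal terms, compress $(0,\tau)$ to $(0,\tau/2)$, and spread the mass at $\tau$ over $(\tau/2,\tau]$ according to a common law with full support and an atom $v\in(0,1)$ at $\tau$. This preserves $w$ and multiplies $\pi_P-\pi_Q$ by $v$. Uniqueness gives $\beta=v\beta$, that is, $\beta=0$. This is the treatment of the horizon chosen by \citet{dobler18}.
\end{rem}

\begin{rem}
The set $\cS$ is dense among all distributions on $(0,\tau]$, including the discrete ones. Thus an extension of \eqref{eq:beta} to all distributions that keeps (C) never gives a verdict opposite to that of $\phi_\beta$.
\end{rem}

We next relate (R) to independence of the sample sizes. Let a fraction $\lambda$ of the subjects come from $P$. The large-sample verdict of a linear score test is the sign of its drift
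$$
D_\lambda(P,Q)=\int J_H\dd(P-Q),\qquad H=\lambda P+(1-\lambda)Q,
$$
where the scores $J_H$ depend on the pooled distribution. For instance, the logrank test with a common censoring survival function $G$ has $J_H(t)=\int_{(0,t]}G(u-)\dd\Lambda_H(u)-G(t-)$. Here $\Lambda_H$ is the cumulative hazard function of $H$.

\begin{cor}\label{cor:sizes}
Let the functions $J_H$, $H\in\cS$, be bounded and strictly increasing, and let $(H,P)\mapsto\int J_H\dd P$ be continuous on $\cS^2$. Suppose that there is no pair $P,Q\in\cS$ for which $D_\lambda(P,Q)$, $0<\lambda<1$, takes both signs.
\begin{itemize}
\item[a)] The sign of $D_\lambda$ is free of $\lambda$ and defines a comparison with (C), (M) and (R).
\item[b)] If the scores are rank scores, i.e.\ $J_{\gamma H}\circ\gamma=J_H$ for all time changes, then there is a $\beta\ge0$ such that each $J_H$ is an increasing affine function of $F_H^\pm+\beta1_{\{\tau\}}$.
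\end{itemize}
\end{cor}

Within this class of rank scores, all but the Wilcoxon scores with a bonus thus allow the winner to be changed by the allocation ratio alone.

\section{Factorial Effects via Pooling}\label{sec:fact}

An {\it effect rule} assigns to every $d\ge2$ and $(P_1,\dots,P_d)\in\cS^d$ a vector $\bs e=(e_1,\dots,e_d)'\in\R^d$, in such a way that permuting the groups permutes their effects. Its two-sample comparison is $s(P_1,P_2)=\sgn(e_1-e_2)$ for $d=2$. A contrast is a vector whose entries sum to zero.

Arrange $d=ab$ groups in an $a\times b$ layout with $a\ge2$. The main effects of the first factor are contrasts of the row means $\bar e_{i\cdot}$. An analyst who ignores the second factor of a balanced trial sees instead the $a$ distributions $\bar P_{i\cdot}=b^{-1}\sum_jP_{ij}$. We call the rule {\it poolable} if both analyses always agree in sign:
\begin{equation}\label{eq:pool}
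\sgn\sum_{i=1}^ac_i\bar e_{i\cdot}=\sgn\ \bs c'\bs e(\bar P_{1\cdot},\dots,\bar P_{a\cdot})
\qquad\text{for all layouts and all contrasts }\bs c\in\R^a .
\end{equation}

\begin{thm}\label{thm:p}
For an effect rule, the following statements are equivalent.
\begin{itemize}
\item[a)] The rule is poolable and its two-sample comparison satisfies (C), (M), (R) and (O).
\item[b)] There is a $\beta\ge0$ such that, for every design,
$$
e_i=\mu+\sigma\,(p_i+\beta\pi_{P_i}),\qquad i=1,\dots,d,
$$
where $\mu\in\R$ and $\sigma>0$ may depend on the design but not on $i$.
\end{itemize}
\end{thm}

Under the condition of Remark~\ref{rem:beta}, the hypotheses $\bs C\bs e=\bs0$ and $\bs C\bs p=\bs0$ therefore coincide for every contrast matrix $\bs C$. Every rule as in a) then leads to exactly the hypotheses tested by \citet{dobler18}. We did not assume that the groups are compared with a benchmark distribution. The benchmark $\bar P$ is part of the conclusion.

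\section{Interactions}\label{sec:int}

Since the benchmark involves all groups, the concordance interaction in a $2\times2$ table may change when a third level is added to a factor. The related failure of the rank transform is well known \citep{thompson91}. One may hope to avoid it by a measure that uses only the four cells concerned, such as the one of \citet{patel73}.

Let $\iota(A,B;C,D)\in\{-1,0,1\}$ be a verdict on the table with rows $(A,B)$ and $(C,D)$ from $\cS$. The value $1$ means that the gain from $A$ to $B$ exceeds the gain from $C$ to $D$. We assume:
\begin{itemize}
\item[(I1)] The set $\{\iota=1\}$ is open in $\cS^4$.
\item[(I2)] A common time change of the four cells does not alter $\iota$.
\item[(I3)] Exchanging the rows, or exchanging the columns, changes the sign of $\iota$.
\item[(I4)] If $B$ dominates $A$, then $\iota(A,B;C,C)=1$.
\end{itemize}
The signs of the concordance interaction and of the Patel-Hoel measure satisfy these conditions. In a $2\times3$ or $3\times2$ design, let $\iota_{jk}$ be the verdict computed from levels $j$ and $k$ of the three-level factor.

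\begin{thm}\label{thm:int}
Assume (I1)--(I4). Then there is a $2\times3$ or a $3\times2$ design with
$$
\iota_{12}\ge0,\qquad\iota_{23}\ge0,\qquad\iota_{13}<0 .
$$
Its six survival curves can be chosen pairwise non-crossing and arbitrarily close to each other.
\end{thm}

For any assignment of numbers to the six cells, the interaction contrast for levels $1,3$ is the sum of those for levels $1,2$ and $2,3$. So no effects for the full design reproduce the three verdicts. In particular, consider any effect rule whose $2\times2$ interaction verdict satisfies (I1)--(I4), poolable or not. For some stochastically ordered groups, adding a third level changes this verdict.

\section{Numerical example}\label{sec:ex}

Suppose that deaths occur at two visits before $\tau$ and that nobody is censored earlier. Let $(x,y)$ and $(x_0,y_0)$ be the probabilities of surviving the two visits under treatment and control. The logrank drift and the concordance probability are given by
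$$
D_\lambda=x-x_0+\frac{x_0y-xy_0}{\lambda x+(1-\lambda)x_0},
\qquad 2w-1=x-x_0+x_0y-xy_0 .
$$
We take two equally large strata with $(x_0,y_0)=(0.5,0.4)$ in both.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|r|c}
 & $x$ & $y$ & $D_{1/2}$ & $w$\\ \hline
stratum 1 & 0.50 & 0.42 & $0.020$ & 0.505\\
stratum 2 & 0.90 & 0.18 & $0.014$ & 0.565\\
pooled & 0.70 & 0.30 & $-0.017$ & 0.535\\ \hline
\end{tabular}
\caption{Logrank drift under equal allocation, and concordance probability, against a common control.}
\label{tab:ex}
\end{table}

By Table~\ref{tab:ex}, a sufficiently large balanced trial analyzed by the logrank test favours the treatment in each stratum and the control overall. The pooled drift equals $0.2-0.13/(0.5+0.2\lambda)$, so the overall verdict changes once more if over three quarters of the subjects are treated. The concordance probability favours the treatment throughout. All these inequalities are strict and persist for nearby curves in $\cS$.

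\section{Discussion}\label{sec:dis}

We have derived the concordance effects from qualitative requirements. A continuous and monotone comparison without reversals is a comparison of summaries or a generalized pairwise comparison. Independence of the time scale leaves only the concordance probability with a bonus at the horizon, and pooling determines its extension to factorial designs. Cycles and the design dependence of interactions remain, but by Lemma~\ref{lem:cycle} and Theorem~\ref{thm:int} they cannot be avoided.

Avoiding them requires giving up one of the assumptions. Restricted mean survival times are poolable and have coherent interactions, but they violate (O). The survival rate $\pi_P$ has both properties and is ordinal, but it ignores everything before the horizon and violates (M). The hypotheses of \citet{akritas97} are ordinal and coherent, but they concern whole curves and give no signed verdict.

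Our theorems concern the signs of contrasts. They do not select a numerical scale, so that $w$ and the odds $w/(1-w)$ are equivalent here. They also make no statement about power. It remains open whether Theorem~\ref{thm:int} persists if the hazard rates, and not only the survival curves, are required not to cross.

\appendix
\section*{Appendix}
\section{Proofs}

Throughout, $U\in\cS$ is a fixed distribution whose only atom is $\tau$. Every $P\in\cS$ can be {\it improved} or {\it worsened} within $\cS$ by an arbitrarily small amount. Mixing $P$ with $\delta_\tau$ gives a distribution that dominates $P$. Mixing it with its image under $t\mapsto t/2$ gives one that $P$ dominates. Note also that (M) implies its mirror image: if $Q\succeq P$ and $P$ dominates $P'$, then $Q\succ P'$.

\subsection*{Proof of Lemma~\ref{lem:B}}

Let $P_1,P_2\succeq Q$. If $Q\succ\frac12P_1+\frac12P_2$, then slightly improving $P_1$ and $P_2$ produces a reversal, by (M) and (C). Hence $\{P:P\succeq Q\}$ is closed under midpoints. It is closed in $\cS$ by (C), and thus convex.

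Now let $P_1\succ Q$ and $P_2\succeq Q$. Worsen $P_1$ slightly to some $P_1'\succ Q$. Then $\lambda P_1'+(1-\lambda)P_2\succeq Q$, and (M) gives $\lambda P_1+(1-\lambda)P_2\succ Q$. The same arguments apply with all verdicts reversed. Together these statements are (B). \qed

\subsection*{Proof of Lemma~\ref{lem:cycle}}

Let $(\zeta_r)_{r\in\R}$ be a continuous one-parameter group of time changes that fix $(0,\tau/2]$ pointwise and satisfy $\zeta_r(t)<t$ for $r>0$ and $\tau/2<t<\tau$. By (M), $U\succ\zeta_1U$. By (C), there is an $\eta\in(0,\tau/2)$ such that $U\succ\xi\zeta_1U$ for {\it every} time change $\xi$ that is the identity outside $(0,\eta)$. Indeed, such a $\xi$ moves the survival function by at most $F_U(\eta)$.

Fix one such $\xi$ with $\xi(t)>t$ on $(0,\eta)$. Then $\xi U\succ U$. By (C), also $\gamma U\succ U$ for $\gamma=\xi\zeta_{1/m}$ and $m$ large. By (O), $\gamma^{j+1}U\succ\gamma^jU$ for all $j$. As $\xi$ and $\zeta_{1/m}$ commute, $\gamma^m=\xi^m\zeta_1$. Therefore
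$$
U\succ\gamma^mU\succ\gamma^{m-1}U\succ\dots\succ\gamma U\succ U ,
$$
which is a cycle. \qed

\subsection*{Proof of Theorem~\ref{thm:bilinear}}

In Steps 1--5 we assume that $\cP$ is the convex hull of finitely many measures. Let $V$ be its span, $K\subset V$ the cone of positive multiples of elements of $\cP$, and $K^\circ$ the interior of $K$ in $V$. We extend $s$ to $K^2$ by normalizing both arguments. Then (B) reads
$$
s(x+x',y)=\sgn\{s(x,y)+s(x',y)\}\qquad\text{whenever }s(x,y)\,s(x',y)\ge0 .
$$
By (C$_0$), the members of the cycle can be moved, one at a time, slightly towards a point of $K^\circ$. So there is a cycle in $K^\circ$.

\medskip\noindent{\bf Step 1: Hyperplanes.}
For every $y\in K^\circ$ there is a linear form $\ell_y$ on $V$ with
\begin{equation}\label{eq:ell}
s(x,y)=\sgn\ell_y(x),\qquad x\in K^\circ .
\end{equation}
This step goes back to \citet{fishburn82}. The sets $K_\pm=\{x\in K^\circ:s(x,y)=\pm1\}$ are convex cones by (B). By (C$_0$) they meet every line in an open set, and so they are open. Let $x\in K_+$ and let $\varepsilon>0$ be small. Then $y-\varepsilon x\in K_-$, because otherwise $y=(y-\varepsilon x)+\varepsilon x\succ y$. The same holds with the signs reversed. Hence either both sets are empty, and we put $\ell_y=0$, or both are non-empty. In the latter case, separation yields a linear form $\ell_y$ that is positive on $K_+$ and negative on $K_-$. If $x\sim y$, then by (B) the point $x$ is a limit of points of $K_+$ and of points of $K_-$, so $\ell_y(x)=0$. This proves \eqref{eq:ell}. In particular,
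\begin{equation}\label{eq:sign}
\ell_y(y)=0,\qquad \sgn\ell_y(x)=-\sgn\ell_x(y),\qquad x,y\in K^\circ .
\end{equation}

Moreover, the direction of $\ell_y$ is continuous wherever $\ell_y\ne0$. To see this, let $y_n\to y$. By \eqref{eq:sign}, every strict verdict $s(x,y)$ is eventually shared by $s(x,y_n)$. So $\ell_{y_n}\ne0$ eventually, and every limit point of $\ell_{y_n}/\|\ell_{y_n}\|$ is non-negative on $K_+$ and non-positive on $K_-$. It thus vanishes on $K^\circ\cap\ker\ell_y$, which is a non-empty open subset of $\ker\ell_y$. Hence it equals $\ell_y/\|\ell_y\|$.

\medskip\noindent{\bf Step 2: An intransitive tie.}
Because of the cycle, $\succeq$ is not transitive on $K^\circ$. Choose $a,y,b\in K^\circ$ with $a\succeq y\succeq b\succ a$, and put
$$
o=y-\frac{\ell_b(y)}{\ell_b(a)}\,a-\frac{\ell_a(y)}{\ell_a(b)}\,b .
$$
Both fractions are non-positive, so $o\in K^\circ$. Furthermore, $\ell_a(o)=\ell_b(o)=0$.

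\medskip\noindent{\bf Step 3: Bilinearity near $b$.}
For $y$ near $b$ we have $\ell_a(y)>0>\ell_y(a)$. Rescale these forms $\ell_y$ by positive factors so that
\begin{equation}\label{eq:norm}
\ell_y(a)=-\ell_a(y).
\end{equation}
By Step 1, $y\mapsto\ell_y$ is then continuous near $b$. For $y,z$ near $b$ define
$$
o_y=o-\frac{\ell_y(o)}{\ell_y(a)}\,a,\qquad r=\frac{\ell_z(y)}{\ell_a(z)},\qquad v=y+ra .
$$
As $y,z\to b$ we have $o_y\to o$ and $v\to b$. So there is an open neighbourhood $W_0\subset K^\circ$ of $b$ such that $o_y,v\in K^\circ$ for all $y,z\in W_0$. Fix such $y$ and $z$.

The subspace $L=\ker\ell_a\cap\ker\ell_y$ contains $o_y\in K^\circ$, and is therefore spanned by $L\cap K^\circ$. For $x\in L\cap K^\circ$, \eqref{eq:sign} gives $\ell_x(a)=\ell_x(y)=0$. Hence $\ell_x(v)=0$, and so $\ell_v(x)=0$. Thus $\ell_v$ vanishes on $L$, which means that $\ell_v=\mu\ell_y+\nu\ell_a$ for some $\mu,\nu\in\R$. By \eqref{eq:norm},
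$$
0=\ell_v(v)=\mu r\,\ell_y(a)+\nu\,\ell_a(y)=(\nu-\mu r)\,\ell_a(y),
$$
whence $\ell_v=\mu(\ell_y+r\ell_a)$. Here $\mu\neq0$, because $\ell_a(v)=\ell_a(y)\ne0$ implies $\ell_v(a)\ne0$. Finally, $\ell_z(v)=\ell_z(y)-r\ell_a(z)=0$ by \eqref{eq:norm}. Hence $\ell_v(z)=0$, that is,
\begin{equation}\label{eq:skew}
\ell_y(z)=-\ell_z(y),\qquad y,z\in W_0 .
\end{equation}

Let $z$ run through a basis of $V$ contained in $W_0$. Then \eqref{eq:skew} shows that $y\mapsto\ell_y$ is the restriction of a linear map to $W_0$. So there is a bilinear form $\phi$ on $V$ with $\ell_y=\phi(\cdot,y)$ for $y\in W_0$. It is skew-symmetric on $W_0^2$, and hence everywhere. By \eqref{eq:norm}, the forms $\ell_a$ and $\phi(\cdot,a)$ agree on $W_0$, and hence everywhere. Consequently,
\begin{equation}\label{eq:abo}
\phi(b,a)\ne0,\qquad\phi(o,a)=\phi(o,b)=0 .
\end{equation}

\medskip\noindent{\bf Step 4: Extension to $K^\circ$.}
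Call $y\in K^\circ$ {\it good} if $\ell_y=c\,\phi(\cdot,y)$ for some $c>0$. We show that all points are good. For every good point $z$, \eqref{eq:sign} gives
\begin{equation}\label{eq:good}
\sgn\ell_y(z)=\sgn\phi(z,y),\qquad y\in K^\circ .
\end{equation}
Let $V_0=\{x:\phi(\cdot,x)=0\}$. For $y\in K^\circ\cap V_0$, \eqref{eq:good} shows that $\ell_y$ vanishes on $W_0$. So $\ell_y=0$, and $y$ is good. For the remaining points, note that the rank of $\phi$ is even and positive.

{\it Rank two.} By \eqref{eq:abo}, $V_0$ is the common kernel of $\phi(\cdot,a)$ and $\phi(\cdot,b)$, and it contains $o$. Hence $K^\circ\cap V_0$ spans $V_0$. Let $y\in K^\circ\setminus V_0$. By \eqref{eq:good}, $\ell_y$ vanishes on $V_0$. It also vanishes at $y$, and thus on the hyperplane $V_0+\R y=\ker\phi(\cdot,y)$. So $\ell_y=c\,\phi(\cdot,y)$. Applying \eqref{eq:good} to some $z\in W_0$ with $\phi(z,y)\ne0$ gives $c>0$.

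{\it Rank at least four.} Write $x\perp y$ if $\phi(x,y)=0$. Let $W$ be the set of points of $K^\circ\setminus V_0$ that have a neighbourhood of good points. Then $b\in W$.

Suppose that $z\in W$, $y\in K^\circ\setminus V_0$ and $z\perp y$. Take a ball of good points around $z$. For all $y'$ near $y$, the form $\phi(\cdot,y')$ takes both signs on this ball. By \eqref{eq:good} it has the same signs as $\ell_{y'}$ there, so the two forms are positive multiples of each other. Hence $y\in W$. It therefore suffices to join any two points of $K^\circ\setminus V_0$ by a finite $\perp$-chain within this set. The set is connected, since $V_0$ has codimension at least two. So it is enough to join each of its points $y$ to all points $y'$ nearby.

Restricting $\phi$ to the hyperplane $\{x:x\perp y\}$ lowers its rank by at most two, so the restriction is not zero. This hyperplane meets $K^\circ$ at $y$. Hence there are $u,v\in K^\circ$ with $u\perp y$, $v\perp y$ and $\phi(u,v)\ne0$. In particular, $u,v\notin V_0$. As $\phi(\cdot,y)\ne0$, we can choose $v'\perp y'$ with $v'\to v$ as $y'\to y$. Put
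$$
x'=y-\frac{\phi(y,v')}{\phi(u,v')}\,u ,
$$
so that $x'\to y$. Then $y\perp u\perp x'\perp v'\perp y'$. For $y'$ close to $y$, this chain lies in $K^\circ\setminus V_0$.

\medskip\noindent{\bf Step 5: The boundary.}
We now know that $s=\sgn\phi$ on $K^\circ\times K^\circ$. Suppose that this identity holds on $K^\circ\times\{y\}$ for some $y\in K$, and that $x_0\sim y$ for some $x_0\in K^\circ$. For every $x\in K$ we have $x+x_0\in K^\circ$, and so (B) gives
$$
s(x,y)=s(x+x_0,y)=\sgn\phi(x+x_0,y)=\sgn\phi(x,y).
$$
Taking $x_0=y$ proves the identity on $K\times K^\circ$, and hence on $K^\circ\times K$. A second application proves it on $K\times\{y\}$ for every $y\in K$ that is tied with an interior point.

Let $x,y\in K$ be arbitrary. Suppose first that some $z=\lambda x+(1-\lambda)y$, $0\le\lambda\le1$, is tied with an interior point. After exchanging $x$ and $y$ if necessary, $\lambda<1$. Then (B) yields $s(x,y)=s(x,z)=\sgn\phi(x,z)=\sgn\phi(x,y)$.

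Otherwise $\phi$ has no zero on the connected set $K^\circ\times[x,y]$. Say that it is positive there, the other case being symmetric. Then $z\succ x$ and $z\succ y$ for all $z\in K^\circ$. Let $z$ tend to $y$, and then to $x$, along segments. By (C$_0$) we get $y\succeq x$ and $x\succeq y$. Likewise, $\phi(y,x)\ge0$ and $\phi(x,y)\ge0$. Hence $s(x,y)=0=\phi(x,y)$.

\medskip\noindent{\bf Step 6: Uniqueness and general $\cP$.}
Still in finite dimensions, let $\phi'$ be a second skew-symmetric form with the same signs on $K^2$. For $y\in K^\circ\setminus V_0$, the form $\phi(\cdot,y)$ changes sign at $y$. So $\phi'(\cdot,y)=c(y)\phi(\cdot,y)$ with $c(y)>0$. Skew-symmetry gives $c(y)=c(z)$ whenever $\phi(y,z)\ne0$. Any two points of $K^\circ\setminus V_0$ admit a common such $z$. Thus $c$ is constant and $\phi'=c\phi$.

For general $\cP$, apply the above to the convex hull of each finite subset that contains the cycle. Normalize by $\phi(P_1,P_2)=1$ for its first two members. By uniqueness the resulting forms are compatible. They define the required form on the span of $\cP$, and its uniqueness follows in the same way. \qed

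\subsection*{Proof of Corollary~\ref{cor:dichotomy}}

Suppose first that there is a cycle. Lemma~\ref{lem:B} and Theorem~\ref{thm:bilinear} give a form $\phi$ on the span of $\cS$. This span contains every distribution $P$ on $(0,\tau]$, because $(P+U)/2\in\cS$.

Fix $Q\in\cS$ and $c\in\R$. By (M), $\phi(\cdot,Q)$ takes both signs and the value zero on $\cS$. So there are $R\in\cS$ and $\lambda\in(0,1)$ with $(1-\lambda)\phi(R,Q)=-\lambda c$. Then
$$
\sgn\{\phi(P,Q)-c\}=s(\lambda P+(1-\lambda)R,Q),\qquad P\in\cS,
$$
and (C) shows that $\phi(\cdot,Q)$ is continuous on $\cS$. Writing $P=2\cdot\frac12(P+U)-U$ in either argument shows that $\phi$ is separately continuous on all distributions. The finitely supported distributions are dense, so b) holds.

Suppose now that there is no cycle. If $P\succeq Q\succeq R\succ P$, then slightly improving first $P$ and then $Q$ would create one. Hence $\succeq$ is transitive, and we use the standard construction of a summary. Let $R_1,R_2,\dots$ enumerate the rational mixtures of $U$, with positive weight, and finitely many point masses at rational multiples of $\tau$.

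Every $P\in\cS$ lies strictly between two of the $R_j$. Indeed, let $P'\in\cS$ dominate $P$, and put $R=\varepsilon U+(1-\varepsilon)\delta_\tau$. The element of $\cS$ with survival function $\min(S_{P'},S_R)$ is within $\varepsilon$ of $P'$, so it beats $P$ for small $\varepsilon$. By (M), $R\succ P$. A lower bound is found in the same way from a worsening of $P$, the maximum of the survival functions, and $R=\varepsilon U+(1-\varepsilon)\delta_t$ with small $\varepsilon$ and $t$.

Let $P\succ Q$, and choose $R_j\succ P$ and $Q\succ R_k$. The segment $[R_k,R_j]$ is covered by its non-empty open subsets $\{R\succ Q\}$ and $\{P\succ R\}$. These must intersect, so $P\succ R_l\succ Q$ for some $l$. Hence $m(P)=\sum_j2^{-j}1\{P\succ R_j\}$ satisfies a). \qed

\subsection*{Proof of Theorem~\ref{thm:w}}

The function $\phi_\beta$ is jointly continuous, skew-symmetric, affine in each argument and invariant under time changes. This gives (C), (R) and (O). Up to a term free of $P$, it equals $\int(F_Q^\pm+\beta1_{\{\tau\}})\dd P$. The integrand is strictly increasing for $Q\in\cS$, which gives (M).

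Conversely, assume the four conditions. By Lemma~\ref{lem:cycle} and the first part of the preceding proof, $s=\sgn\phi$ with a separately continuous skew-symmetric form $\phi$. By (O) and the uniqueness in Theorem~\ref{thm:bilinear},
$$
\phi(\gamma P,\gamma Q)=c(\gamma)\,\phi(P,Q),
$$
where $c$ is a homomorphism from the group of time changes to $(0,\infty)$.

Every time change $\gamma$ is conjugate to $\gamma^2$. Indeed, both have the same fixed points, and on each complementary interval both are conjugate to the same unit translation of $\R$. The conjugating maps, extended by the identity on the fixed points, form a time change. Hence $c(\gamma)=c(\gamma)^2$, and so $c\equiv1$.

Time changes act transitively on the pairs $u<t<\tau$ and on the points $u<\tau$. So there are constants $\alpha,\beta'$ with $\phi(\delta_t,\delta_u)=\alpha/2$ and $\phi(\delta_\tau,\delta_u)=\alpha/2+\beta'$ for all such arguments. Therefore
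$$
\phi(P,Q)=\alpha\{w(P,Q)-\tfrac12\}+\beta'(\pi_P-\pi_Q)
$$
for finitely supported distributions, and by separate continuity for all distributions.

Let $Q\in\cS$ have an atom at $u<\tau$, and move part of it to $t\in(u,\tau]$. The result beats $Q$ by (M), so
$$
\alpha\{F_Q^\pm(t)-F_Q^\pm(u)\}+\beta'1\{t=\tau\}>0 .
$$
The case $t<\tau$ gives $\alpha>0$. For $t=\tau$, the term in braces can be made arbitrarily small by the choice of $Q$, so $\beta'\ge0$. Thus \eqref{eq:beta} holds with $\beta=\beta'/\alpha$. Forms $\phi_\beta$ with different $\beta$ are not proportional, so $\beta$ is unique by Theorem~\ref{thm:bilinear}. \qed

\subsection*{Proof of Corollary~\ref{cor:sizes}}

Put $\ell(P,Q)=\int J_Q\dd(P-Q)$. Then $D_\lambda(P,Q)$ tends to $\ell(P,Q)$ as $\lambda\to0$, and to $-\ell(Q,P)$ as $\lambda\to1$. By assumption, therefore, $\ell(P,Q)\,\ell(Q,P)\le0$ for all pairs. Suppose that $\ell(P,Q)\ne0=\ell(Q,P)$. Since $J_P$ is strictly increasing, slightly improving or worsening $Q$ makes the product positive, which is impossible. Hence $s=\sgn\ell$ is antisymmetric and defines a comparison. It satisfies (C), (M) and (R), because $\ell$ is continuous, and is affine and strictly increasing in $P$. Moreover, $(1-\lambda)D_\lambda(P,Q)=\ell(P,H)$, and $s(P,H)=s(P,Q)$ by (B). This proves a).

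For rank scores, (O) holds as well. By Theorem~\ref{thm:w}, the affine functions $\ell(\cdot,H)$ and $\phi_\beta(\cdot,H)$ have the same signs on $\cS$, and both signs occur. On each segment between points of opposite sign they vanish at the same point, so they are positive multiples of each other. Evaluating them at $(\delta_t+H)/2$ proves b). \qed

\subsection*{Proof of Theorem~\ref{thm:p}}

Put $q_i=\phi_\beta(P_i,\bar P)$. This equals $p_i+\beta\pi_{P_i}$ up to a term free of $i$. Pooling rows leaves $\bar P$ unchanged, and $\bar q_{i\cdot}=\phi_\beta(\bar P_{i\cdot},\bar P)$. For $d=2$ we have $q_1-q_2=\phi_\beta(P_1,P_2)$. With Theorem~\ref{thm:w}, this shows that b) implies a).

Assume a), and take $\beta$ from Theorem~\ref{thm:w}. We regard $\phi_\beta$ as a bilinear form on the span of $\cS$. The $p_i$ are Borda scores of the matrix of concordance probabilities, and we use a replication argument of the kind familiar from that context \citep{young74}.

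Fix $P_1,\dots,P_d$, an integer contrast $\bs c\in\mathbb Z^d$ and an integer $M>\max_i|c_i|$. Consider the design that contains $2M$ copies of each $P_i$. By permutation equivariance, all copies of $P_i$ have the same effect $\tilde e_i$. Arranging the copies of $P_i$ as the $i$th row and applying \eqref{eq:pool} gives $\sgn\bs c'\tilde{\bs e}=\sgn\bs c'\bs e$.

Now arrange the same groups in two rows of length $Md$. The first row receives $M+c_i$ copies of $P_i$ and the second $M-c_i$. The row means differ by $2\bs c'\tilde{\bs e}/(Md)$. The pooled rows are $\bar P\pm\Delta$ with $\Delta=(Md)^{-1}\sum_ic_iP_i$, and
$$
\phi_\beta(\bar P+\Delta,\bar P-\Delta)=2\phi_\beta(\Delta,\bar P)=\frac{2\,\bs c'\bs q}{Md}.
$$
A second application of \eqref{eq:pool} gives $\sgn\bs c'\bs e=\sgn\bs c'\bs q$ for all integer contrasts, and hence for all rational ones.

So the centred versions of $\bs e$ and $\bs q$ vanish together. If they were non-zero and not positive multiples of each other, the open set of contrasts with $\bs c'\bs e>0>\bs c'\bs q$ would be non-empty and would contain a rational point. This proves b). \qed

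\subsection*{Proof of Theorem~\ref{thm:int}}

The proof constructs a bounded infinite sequence of gains that do not decrease, in conflict with the Archimedean principle of difference measurement \citep{krantz71}. Write $AB\succeq CD$ if $\iota(A,B;C,D)\ge0$, and $AB\succ CD$ if this verdict is $1$.

Fix $\varepsilon\in(0,1/4)$ and put
$$
R_u=\{1-\varepsilon(1+u)\}U+\varepsilon(1+u)\delta_\tau,\qquad0\le u\le1 .
$$
Let $I=(\tau/2,\tau/2+\eta)$ for a small $\eta>0$. Let $\xi$ be a time change with $\xi(t)>t$ on $I$ and $\xi(t)=t$ elsewhere, and put $A_n=\xi^nU$ for $n\in\mathbb Z$. Then $A_{n+1}$ dominates $A_n$, and all $A_n$ are within distance $U(I)$ of $U$. By (I4), $R_0R_1\succ UU$. By (I1) we can choose $\eta$ so small that $U(I)\le\varepsilon F_U(\tau/2)$ and
\begin{equation}\label{eq:bounded}
R_0R_1\succ A_jA_k\qquad\text{for all }j,k\in\mathbb Z .
\end{equation}
Then $R_0$ dominates every $A_n$. Thus the distributions $A_n$ and $R_u$ have pairwise non-crossing survival curves, all within $2\varepsilon$ of $U$.

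Suppose that no design formed from them is as asserted. Then, within this family, three rows and three columns respectively give
\begin{align}
AB\succeq CD,\quad CD\succeq EF\quad&\Longrightarrow\quad AB\succeq EF,\label{eq:rows}\\
AB\succeq A'B',\quad BC\succeq B'C'\quad&\Longrightarrow\quad AC\succeq A'C'.\label{eq:cols}
\end{align}
By (I3), the relation $\iota_{jk}\ge0$ on the three levels is complete as well as transitive. So both conclusions are strict as soon as one premise is strict.

By (I2), the verdict between $A_{n+1}A_{n+2}$ and $A_nA_{n+1}$ does not depend on $n$. By \eqref{eq:rows}, we therefore have $A_nA_{n+1}\succeq A_0A_1$ either for all $n\ge0$ or for all $n\le0$. By (I4), $A_0A_1\succ R_uR_u$ for every $u\in[0,1]$. By (I1) and compactness, there is an $m$ with
$$
A_0A_1\succ R_{j/m}R_{(j+1)/m},\qquad j=0,\dots,m-1 .
$$
Take $n=0$ in the first case and $n=-m$ in the second. Then \eqref{eq:rows} gives $A_{n+j}A_{n+j+1}\succ R_{j/m}R_{(j+1)/m}$ for $j=0,\dots,m-1$. Repeated use of \eqref{eq:cols} yields $A_nA_{n+m}\succ R_0R_1$, which contradicts \eqref{eq:bounded}. \qed

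\end{document}
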